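\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\vcdim}{VCdim}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{An inverse theorem for the VC dimension\\ of group-invariant neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which invariant neural network architectures have a VC dimension that stays bounded as the group or the resolution grows, and we find that all of them rest on polynomial features. We assume only that the networks are locally Lipschitz and can mix two input channels with a trainable weight. If the VC dimension is at most $m$, then, locally on a dense open set of inputs, all networks of the architecture are functions of one list of fewer than $2^m$ polynomials of degree less than $2^m$. Both bounds are optimal up to a factor polynomial in $m$. For connected groups, the features can be chosen steerable, with number and degree still bounded in terms of $m$ alone. For analytic networks and arbitrary compact groups, a single such steerable feature map works almost everywhere.
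\end{abstract}

\noindent
\textbf{Keywords:} Group convolutional neural networks, VC dimension, inverse theorems, steerable features, pooling

\noindent
\textbf{Mathematics Subject Classification:} 68T07, 68Q32, 39B22, 14P10

\section{Introduction}

Group convolutional neural networks (G-CNNs) build a symmetry of the data into the model \cite{cohen,kondortrivedi}. Their number of weights need not depend on the size of the group or on the resolution of the input. One may hope that the same is true of their sample complexity, particularly since invariance provably helps kernel methods \cite{bietti}.

Petersen and Sepliarskaia \cite{ps} showed that this hope fails for the VC dimension. A network with one fixed kernel, a ReLU, average pooling, and two trainable biases can have VC dimension about $\log_2|G|$ on a finite group $G$, and arbitrarily large VC dimension on an infinite compact group. Sepliarskaia, Langer, and Schmidt-Hieber \cite{sls} proved upper and lower bounds for deep ReLU G-CNNs, both logarithmic in the resolution. In the positive direction, Kratsios et al.\ \cite{kratsios} obtain finite sample complexity for all standard architectures, but only for a fixed input dimension.

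These results leave open whether the growth is due to the ReLU, to the pooling, or to the kernel, and hence whether a better design could avoid it. One design evidently does. It computes a fixed number of polynomials of fixed degree in the input and passes them to a network of fixed size. Examples of such polynomials are moments, responses of steerable filters \cite{freeman}, and tensor-product features \cite{cgnets}. \emph{We prove that every architecture which avoids the growth is, near generic inputs, built on such features.}

More precisely, let $\F$ be any family of locally Lipschitz invariant functions on a space of signals. We place no restriction on depth, activations, pooling, attention, or parametrization. We consider the classifiers
\[
(x,v)\mapsto \sign\bigl(F(x+c_1v)+c_2\bigr),\qquad F\in\F,\quad c_1,c_2\in\R,
\]
on two-channel inputs, and suppose that their VC dimension is at most $m$. Our main results are the following.
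\begin{enumerate}
\item Locally on a dense open set, all $F\in\F$ are functions of the same polynomials. There are fewer than $2^m$ of these, and their degrees are less than $2^m$ (Theorem~\ref{thm:poly}). Neither bound can be lowered by more than a factor $2(m+1)^3$ (Example~\ref{ex:sharp}).
\item If the group is connected, the polynomials can be chosen to transform under a representation of the group. Their number and degree remain bounded in terms of $m$. If the networks are analytic, this holds for every compact group, and one feature map serves almost all inputs (Theorem~\ref{thm:steer}).
\end{enumerate}
None of the bounds depends on the group or on the dimension of the signal space. It follows, for example, that an analytic pooling operation on $n$ numbers has VC dimension bounded in $n$ only if it is a function of boundedly many moments. The corresponding features for graphs are counts of small subgraphs (Corollary~\ref{cor:sets}).

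To the best of our knowledge, no structure theorem of this kind was known for neural networks. The statement resembles the Darmois--Koopman--Pitman theorem \cite{koopman}, in which a sufficient statistic of bounded dimension forces an exponential family. It also resembles arithmetic regularity lemmas for sets whose translates have bounded VC dimension \cite{afz}. A linear relative is the fact that finite-dimensional affine-invariant function spaces consist of polynomials, which Lee and Kondor \cite{leekondor} use to characterize probes. Our networks span no finite-dimensional space, and they need not be differentiable everywhere. The main step of the proof shows that their gradients, which are merely measurable, lie in a smooth bundle of small rank. This step follows the pattern of the regularity theory of functional equations developed by J\'arai \cite{jarai}. We prove all that we need of it.

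Section~\ref{sec:model} fixes the setting. Section~\ref{sec:main} begins with the easy upper bounds, then states the inverse theorems and their consequences, and ends with the auxiliary results behind them.

\section{Invariant architectures}\label{sec:model}

\subsection{Preliminaries}

Throughout, $V$ is a finite-dimensional Euclidean space of signals on which a compact group $G$ acts continuously by orthogonal maps. We identify $G$ with its image in $O(V)$, which is a Lie group. For a finite group, $V$ can be the space of all functions on $G$. For an infinite group, it can be the space of signals of any given bandwidth. Restricting the inputs does not increase the VC dimension, so a bound on the space of all signals holds for all these $V$ at once. We write $[n]=\{1,\dots,n\}$, and smooth means $C^\infty$.

\begin{definition}[Architecture]
An \emph{architecture} is a nonempty set $\F$ of locally Lipschitz functions $F\colon V\to\R$ satisfying $F(gx)=F(x)$ for all $g\in G$ and $x\in V$. It is \emph{analytic} if every $F\in\F$ is real analytic on $V$.
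\end{definition}

One may take for $\F$ the networks obtained from all values of the weights, or any subset of them, down to a single trained network. G-CNNs with ReLU activations and average or max pooling are locally Lipschitz. Networks built from linear layers, products, softmax, and activations such as $\tanh$, GELU, or softplus are analytic.

\begin{definition}[Features]
Let $A\subset V$, and let $P$ be a map defined on $A$. We say that $\F$ \emph{factors through $P$ on $A$} if, for each $F\in\F$, there is a function $\varphi_F$ with $F=\varphi_F\circ P$ on $A$. A polynomial map $P\colon V\to\R^r$ is \emph{steerable} if there is a representation $\rho$ of $G$ on $\R^r$ such that
\[
P(gx)=\rho(g)P(x)\quad\text{for all } g\in G,\ x\in V.
\]
\end{definition}

We allow $r=0$, which corresponds to constant functions. A basis of a finite-dimensional $G$-invariant space of polynomials is a steerable map. For signals on the circle, typical steerable features are the real and imaginary parts of
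\[
\sum_{k_1+\dots+k_j=\kappa}a_{k_1,\dots,k_j}\,\hat x(k_1)\cdots\hat x(k_j).
\]

\begin{remark}\label{rem:factor}
We use two elementary facts repeatedly.
\begin{enumerate}
\item Factoring through $P$ means being constant on its fibers, so it is preserved by pointwise limits. It can therefore be checked on a countable set $\F_0\subset\F$ that is dense for locally uniform convergence. We fix such a set.
\item Near a point where a smooth map $P$ has locally constant rank, a $C^1$ function $F$ factors through $P$ if and only if $dF\in\spn\{dP_i\}$. This is the constant rank theorem. By Fubini's theorem and continuity, factoring outside a null set already implies the condition on $dF$.
\end{enumerate}
\end{remark}

\subsection{The two-channel model}

\begin{definition}[Two-channel classifiers]
For an architecture $\F$, let $\Hc(\F)$ be the set of all maps
\[
V\times V\to\{-1,1\},\qquad (x,v)\mapsto\sign\bigl(F(x+c_1v)+c_2\bigr),
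\]
with $F\in\F$ and $c_1,c_2\in\R$. Here $\sign(t)=1$ for $t>0$, and $\sign(t)=-1$ otherwise.
\end{definition}

These classifiers are invariant under the simultaneous action of $G$ on both channels. They are already contained in the usual models.

\begin{example}
Suppose that the networks in $\F$ begin with a layer $x\mapsto(x*_G\mathcal K_j+b_j)_j$, whose kernels are trained within a linear space. With two input channels, this layer becomes
\[
(x,v)\mapsto(x*_G\mathcal K_j+v*_G\mathcal K'_j+b_j)_j .
\]
The choice $\mathcal K_j'=c_1\mathcal K_j$ shows that the two-channel network with an output bias realizes all of $\Hc(\F)$. Its VC dimension is thus at least $\vcdim(\Hc(\F))$, whatever the later layers are.
\end{example}

The model of \cite{ps} has the same form, with $F(x)=\int_G\relu(x)\,d\mu$ and $x=f*_G\mathcal K$, but with $v$ frozen to the constant signal. For a structure theorem, $v$ has to vary. If it is frozen, then any single $F$ that is constant in the direction $v$ gives VC dimension one.

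\section{VC dimension and polynomial features}\label{sec:main}

\subsection{Upper bounds on the VC dimension}

We first record why polynomial features suffice. Both statements in this subsection are standard. We use the theorem that a family of sets defined by one formula in an o-minimal structure has finite VC dimension \cite{laskowski}. Fixed-size networks with the usual activations are definable in such a structure \cite{kratsios}.

\begin{proposition}\label{prop:upper}
Let $\varphi\colon\R^p\times\R^r\to\R$ be definable in an o-minimal expansion of the real field, and let $d\in\N$. There is $M=M(\varphi,d)$ with the following property. For all $G$ and $V$, every polynomial map $P\colon V\to\R^r$ of degree at most $d$, and every architecture $\F\subset\{\varphi(\theta,P(\cdot))\colon\theta\in\R^p\}$, we have $\vcdim(\Hc(\F))\le M$.
\end{proposition}

\begin{proof}
Write $P(x+c_1v)=\sum_{j=0}^dc_1^ja_j(x,v)$. Then $\Hc(\F)$ is obtained by composing the map $(a_0,\dots,a_d)$ with classifiers $\sign(\varphi(\theta,\sum_jc_1^ja_j)+c_2)$ on $\R^{r(d+1)}$. These form a definable family that depends only on $\varphi$ and $d$.
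\end{proof}

Some condition on $\varphi$ is needed, as $F(x)=\sin(x_1+\dots+x_n)$ shows. The second bound is a count of orders as in \cite{ps}.

\begin{proposition}\label{prop:count}
If $\F$ consists of $N$ polynomials of degree at most $d$, where $d\geq1$, and $\Hc(\F)$ shatters $m$ points, then $2^m\le Nd(m+1)^3$.
\end{proposition}

\begin{proof}
Fix $F\in\F$. The $m$ inputs give $m$ polynomials in $c_1$. The roots of their nonzero differences divide $\R$ into at most $dm(m-1)+1$ points and open intervals. On each of these the order of the values is constant, so varying $c_2$ yields at most $m+1$ labelings.
\end{proof}

\subsection{Inverse theorems}

We now turn to the converse of Proposition~\ref{prop:upper}. The first theorem does not use the symmetry.

\begin{theorem}[Polynomial features]\label{thm:poly}
Let $\F$ be an architecture with $\vcdim(\Hc(\F))\le m$. Then every nonempty open subset of $V$ contains a nonempty open set $U$ on which $\F$ factors through a polynomial map $P\colon V\to\R^r$ with
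\[
r<2^m\qquad\text{and}\qquad\deg P<2^m .
\]
Moreover, $P$ can be chosen to be a submersion on $U$.
\end{theorem}

\begin{proof}
We assemble the results of Subsections~\ref{sec:lines}--\ref{sec:poly}. Fix an open ball $U_0$ in the given set. By Lemma~\ref{lem:rank}, the gradients of the networks form a system of rank less than $2^m$ in the sense of Definition~\ref{def:system}. Let $s<2^m$ be the least rank of any system. If $s=0$, all networks are constant on some ball in $U_0$. Otherwise, Lemma~\ref{lem:continuous} gives a system of rank $s$ that comes from a continuous bundle, and Lemma~\ref{lem:smooth} gives one that comes from a smooth bundle. Lemma~\ref{lem:ode} then yields $U$ and $P$ with $r\le s$ and $\deg P<s$.
\end{proof}

The polynomials of Theorem~\ref{thm:poly} depend on a base point, and their translates under $G$ may span a space whose dimension grows with $V$. The second theorem removes this defect.

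\begin{theorem}[Steerable features]\label{thm:steer}
For every $m\in\N$ there is $C(m)\in\N$ such that the following holds for all $G$, all $V$, and all architectures $\F$ with $\vcdim(\Hc(\F))\le m$.
\begin{enumerate}
\item If $G$ is connected, then every nonempty open subset of $V$ contains a nonempty open set on which $\F$ factors through a steerable polynomial map with at most $C(m)$ components and degree at most $C(m)$.
\item If $\F$ is analytic, then there is one steerable polynomial map, with at most $C(m)$ components and degree at most $C(m)$, through which $\F$ factors on the complement of a Lebesgue null set. Every homogeneous term of the Taylor series at $0$ of every $F\in\F$ is a rational function of this map.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation and results of Subsection~\ref{sec:steer}. In this proof, bounded means bounded in terms of $m$. Let $U$ and $P$ be given by Theorem~\ref{thm:poly}. In both cases, Lemma~\ref{lem:descent} shows that, on a nonempty open subset of $U$, the architecture factors through rational functions of bounded degree $D$. These lie in a $G$-invariant field $L_G\subset L(P)$. Their numerators and denominators belong to the $G$-invariant space $W=W_D(L_G)$, which has bounded dimension by Lemma~\ref{lem:fields}. A basis of $W$ proves the first assertion.

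Now let $\F$ be analytic. Enlarge $W$ to the span of the homogeneous components of its elements. This space is still $G$-invariant and of bounded dimension. Let $Q=(Q_1,\dots,Q_t)$ be a maximal algebraically independent list of homogeneous elements of $W$. The field $L(Q)$ consists of the rational functions that are algebraic over $\R(W)$, so it is $G$-invariant. For $F\in\F$, Remark~\ref{rem:factor} gives
\[
dF\wedge dQ_1\wedge\dots\wedge dQ_t=0
\]
on a nonempty open set, and hence on $V$. Since the $Q_i$ are homogeneous, each homogeneous Taylor term $F_k$ of $F$ at $0$ satisfies the same identity. Thus $F_k\in L(Q)$.

By Lemma~\ref{lem:fields}, there is a bounded $D'$ such that a basis $P'$ of $W_{D'}(L(Q))$ has bounded length and satisfies $L(Q)\subset\R(P')$. The map $P'$ is steerable. Write each $F_k$ as $A(P')/B(P')$ with polynomials $A,B$ and $B(P')\not\equiv0$. Let $Z$ be the union of the zero sets of these denominators over all $k$ and all $F\in\F_0$. It is a null set. If $x,y\notin Z$, $P'(x)=P'(y)$, and $F\in\F_0$, then the analytic functions $w\mapsto F(wx)$ and $w\mapsto F(wy)$ on $\R$ have the same Taylor series. Hence $F(x)=F(y)$.
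\end{proof}

The first consequence is that the growth found in \cite{ps} occurs for every architecture that retains all invariant information. It uses only the bound on the number of features.

\begin{corollary}
Suppose that any two distinct $G$-orbits in $V$ are separated by some $F\in\F$. Then
\[
2^{\vcdim(\Hc(\F))}>\dim V-\dim G .
\]
For all signals on a finite group, the VC dimension therefore exceeds $\log_2|G|$. For all band-limited signals on an infinite compact Lie group, it is infinite.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:poly}, each fiber of $P$ in $U$ is a manifold of dimension $\dim V-r$ that lies in one orbit. Hence $r\ge\dim V-\dim G$.
\end{proof}

For permutation symmetry, the features can be named.

\begin{corollary}\label{cor:sets}
Let $S_n$ act on $V=(\R^n)^{\otimes k}$ by permuting the indices, and let $\F$ be analytic with $\vcdim(\Hc(\F))\le m$. Put $C=C(m)$ and assume $n\ge kC+4$. Then $\F$ factors, outside a null set, through invariant polynomials of degree at most $C$. For $k=1$, it factors on all of $V$ through the power sums $p_j(x)=\sum_ix_i^j$, $j\in[C]$.
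\end{corollary}

For $k=2$, the input is a weighted graph. The invariants in question are then linear combinations of weighted counts of directed multigraphs with at most $C$ edges.

\begin{proof}
For $n\ge5$, a representation of $S_n$ of dimension less than $n-1$ is a sum of trivial and sign representations. So the components of the map in Theorem~\ref{thm:steer} are invariant under the alternating group $A_n$. A monomial of degree at most $C$ involves at most $kC$ indices and is thus fixed by a transposition. Its orbits under $A_n$ and $S_n$ therefore agree, and the components are $S_n$-invariant.

Let $k=1$. Since $p_1,\dots,p_n$ are algebraically independent, every Taylor term of $F\in\F$ lies in
\[
\R[p_1,\dots,p_n]\cap\R(p_1,\dots,p_C)=\R[p_1,\dots,p_C].
\]
If $x$ and $y$ have the same first $C$ power sums, analyticity gives $F(wx)=F(wy)$ for all $w\in\R$.
\end{proof}

The next two examples show the limits of the theorems. In both, the cyclic group acts on $V=\R^n$ by shifts.

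\begin{example}[Both bounds in Theorem~\ref{thm:poly} are nearly sharp]\label{ex:sharp}
Write $m=\vcdim(\Hc(\F))$. First, let $n>2N$ and $\F=\{|\hat x(j)|^2\colon j\in[N]\}$. These functions have independent differentials on a dense open set, so every local factorization needs $N$ features. Proposition~\ref{prop:count} gives $N\ge2^m/(2(m+1)^3)$.

Second, let $\F=\{p_d\}$ with $d\geq 2$. Then $d\ge2^m/(m+1)^3$, so $m$ is bounded independently of $n$. Suppose that $p_d$ factors on an open set $U$ through a map $P$ with $r$ components of degree less than $d$. Consider affine maps $\ell\colon\R^k\to V$ with $\ell(0)\in U$. The polynomial $p_d\circ\ell$ is determined by $P\circ\ell$. The image of the differential of $\ell\mapsto p_d\circ\ell$ contains all $\ell_i^d$. If $n\ge\binom{k+d}{k}$ and $\ell$ is generic, these span all polynomials of degree at most $d$ on $\R^k$. Hence
\[
\binom{k+d}{k}\le r\binom{k+d-1}{k},
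\]
that is, $r\ge(k+d)/d$. Thus, for large $n$, any list of fewer than $2^m$ features has degree at least $d$. In both examples, Theorem~\ref{thm:poly} shows that $m$ takes arbitrarily large values.
\end{example}

\begin{example}[The Lipschitz statements cannot be made global]
Let $F(x)=\sum_{i=1}^n\relu(10^{-2}-|x-e_i|^2)$. A line meets at most two of the $n$ supporting balls. On each line, $F$ is therefore a sum of two rectified polynomials of degree at most two. As in Proposition~\ref{prop:upper}, $\vcdim(\Hc(\{F\}))$ is bounded independently of $n$.

Suppose that $F$ factors through a polynomial map $P$ outside a null set, or through a steerable $P$ on an open subset of one ball. Then all $|x-e_i|^2$ are algebraic over $\R(P)$, so $P$ has at least $n$ components. Hence the map in Theorem~\ref{thm:poly} must depend on $U$, and connectedness cannot be dropped from the first part of Theorem~\ref{thm:steer}.
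\end{example}

It remains to prove the auxiliary results. From now on, $\vcdim(\Hc(\F))\le m$.

\subsubsection{Gradients along a line}\label{sec:lines}

For $w\in\R$, define $\iota_w\colon V\to V\times V$ by $\iota_w\xi=(\xi,w\xi)$. The gradient of $(x,v)\mapsto F(x+wv)$ is $\iota_w\nabla F(x+wv)$. For $q\in\R$, the \emph{shear} $(a,b)\mapsto(a,b+qa)$ is a linear automorphism of $V\times V$ that takes $\iota_w\xi$ to $\iota_{w+q}\xi$.

The following lemma is the only place where the VC dimension enters. It combines the familiar lower bound by the rank of a Jacobian (see, e.g., \cite{sontag}) with Assouad's duality argument \cite{assouad}.

\begin{lemma}\label{lem:rank}
Let $x,v\in V$. For $i\in[2^m]$, let $w_i\in\R$, and let $F_i\in\F$ be differentiable at $x+w_iv$. Then the vectors $\iota_{w_i}\nabla F_i(x+w_iv)$ are linearly dependent.
\end{lemma}

\begin{proof}
Assume the contrary, and index the pairs $(F_i,w_i)$ by the sets $A\subset[m]$. The functions $\Phi_A(x',v')=F_A(x'+w_Av')$ have independent differentials at $z=(x,v)$. So there are $z_1,\dots,z_m$ such that $d\Phi_A(z)z_j$ equals $1$ for $j\in A$ and $-1$ for $j\notin A$. For small $\epsilon>0$, the difference $\Phi_A(z+\epsilon z_j)-\Phi_A(z)$ is then positive for $j\in A$ and negative for $j\notin A$.

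Take $F=F_A$ and $c_1=w_A$, and take $-c_2$ equal to $\Phi_A(z)$ or slightly smaller. In both cases, $z+\epsilon z_j$ has label $1$ exactly when $j\in A$. The two cases give opposite labels to $z$. Hence $m+1$ points are shattered, which is a contradiction.
\end{proof}

The gradients themselves may be very irregular. We will enlarge their span at each point without increasing its dimension along lines. Fix an open ball $U_0\subset V$.

\begin{definition}[System]\label{def:system}
A \emph{system} $(U,\Omega,\Gamma)$ consists of open balls $U\subset U_0$ and $\Omega\subset V\setminus\{0\}$, and a countable set $\Gamma$ of bounded Borel maps $V\to V$ vanishing outside $U$, such that
\[
\nabla F(x)\in\spn\{\gamma(x)\colon\gamma\in\Gamma\}\quad\text{for all }F\in\F_0\text{ and almost all }x\in U.
\]
For $\alpha=(\gamma_i,w_i)_{i=1}^k\in(\Gamma\times\Q)^k$, set
\[
\tau_\alpha(x,v)\coloneqq\bigwedge_{i=1}^k\iota_{w_i}\gamma_i(x+w_iv).
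\]
The \emph{rank} of the system is the largest $k$ for which some $\tau_\alpha$ with $k$ factors is nonzero on a subset of $U\times\Omega$ of positive measure.
\end{definition}

By Rademacher's theorem and Lemma~\ref{lem:rank}, the gradients of the $F\in\F_0$, set to zero outside $U_0$ and where undefined, form a system of rank less than $2^m$. Let $s<2^m$ be the least rank of any system. If $s=0$, the gradients vanish almost everywhere on a ball. So we assume $s\ge1$.

Restricting a system to smaller balls does not increase its rank. By minimality, \emph{every restriction of a system of rank $s$ has rank $s$}.

A \emph{bundle} over $U$ is a continuous map $E$ from $U$ to a Grassmannian of $V$. Let $\pi(x)$ be the orthogonal projection onto $E(x)$. If $E$ contains the gradients of all $F\in\F_0$ almost everywhere, then the columns of $\pi$ form a system, which we denote by $(U,\Omega,E)$. Put
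\[
T_E(x,v)\coloneqq\sum_{w\in\R\colon x+wv\in U}\iota_wE(x+wv).
\]
Linear independence is an open condition. Hence $\dim T_E$ is lower semicontinuous, and its maximum on $U\times\Omega$ is the rank of the system.

\begin{lemma}\label{lem:continuous}
Let $(U,\Omega,\Gamma)$ have rank $s$. For $x\in U$, let $\widehat E(x)$ be the space of all $\xi\in V$ such that
\begin{equation}\label{eq:hat}
\tau_\alpha(x,v)\wedge\iota_0\xi=0\quad\text{for all }\alpha\in\bigl(\Gamma\times(\Q\setminus\{0\})\bigr)^s
\end{equation}
holds for almost all $v\in\Omega$. Then $\gamma(x)\in\widehat E(x)$ for all $\gamma\in\Gamma$ and almost all $x\in U$. Moreover, $\widehat E$ is a bundle over some ball $U'\subset U$, and $(U',\Omega,\widehat E)$ is a system of rank $s$.
\end{lemma}

\begin{proof}
Products with $s+1$ factors vanish almost everywhere, so the first claim follows from Fubini's theorem.

The space $\widehat E(x)$ is the common kernel of the positive semidefinite quadratic forms
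\[
\xi\mapsto\int_\Omega|\tau_\alpha(x,v)\wedge\iota_0\xi|^2\,dv,
\]
with $\alpha$ as in \eqref{eq:hat}. These forms depend continuously on $x$. Indeed, the integrand is a polynomial in the bounded quantities $\gamma_i(x+w_iv)$. Since $w_i\ne0$, continuity of translation shows that $x\mapsto\gamma_i(x+w_i\,\cdot)$ is continuous into $L^1(\Omega)$.

Choose $x_0\in U$ at which $\dim\widehat E$ is minimal, and a finite sum $\beta_x$ of the forms with $\ker\beta_{x_0}=\widehat E(x_0)$. On a ball $U'$ around $x_0$, we have $\widehat E(x)\subset\ker\beta_x$ and $\dim\ker\beta_x\le\dim\widehat E(x_0)$. Thus $\widehat E(x)=\ker\beta_x$ has constant dimension on $U'$ and is continuous there.

It remains to show that $\dim T_{\widehat E}\le s$, where $\widehat E$ is taken over $U'$. By Fubini's theorem, there is a null set $Z\subset U'\times\Omega$ outside of which \eqref{eq:hat} holds for all $\xi\in\widehat E(x)$. Consider the pairs $(x,v)\in U'\times\Omega$ with the following two properties:
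\begin{enumerate}
\item $(x+qv,v)\notin Z$ for all $q\in\Q$;
\item $\tau_\alpha(x,v)\ne0$ for some $\alpha=(\gamma_i,w_i)_i\in(\Gamma\times\Q)^s$.
\end{enumerate}
The first property holds almost everywhere. The second holds on a set of positive measure in every nonempty open subset, because all restrictions have rank $s$. So these pairs are dense.

Fix such a pair, and let $T$ be the $s$-dimensional span of the factors of $\tau_\alpha(x,v)$. Let $q\in\Q\setminus\{w_1,\dots,w_s\}$ satisfy $x+qv\in U'$. Apply \eqref{eq:hat} at $(x+qv,v)$ to the tuple $(\gamma_i,w_i-q)_i$, and then shear by $q$. This gives $\iota_q\widehat E(x+qv)\subset T$. By continuity, $T_{\widehat E}(x,v)\subset T$. Hence $\dim T_{\widehat E}\le s$ on a dense set, and everywhere by lower semicontinuity. The rank equals $s$ by minimality.
\end{proof}

\subsubsection{Smoothness of an extremal bundle}

We will show that a largest possible bundle satisfies a functional equation of the following type. The lemma is a regularity result in the spirit of \cite{jarai}.

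\begin{lemma}\label{lem:bootstrap}
Let $u$ be a continuous map from a neighborhood of $0\in V$ to $\R^N$. Let $A_1,\dots,A_l\colon\R^K\to V$ be surjective linear maps, and let $h$ be smooth near $(u(0),\dots,u(0))$. If
\[
u(x)=h\bigl(u(x+A_1z),\dots,u(x+A_lz)\bigr)
\]
for all small $x$ and $z$, then $u$ is smooth near $0$.
\end{lemma}

\begin{proof}
After rescaling $z$, we have $\|A_i\|\le1$. Let $\Lambda_i$ be the derivative of $h$ in its $i$-th argument at $(u(0),\dots,u(0))$. Choose a compact convex neighborhood of this point on which $\sum_i\|\partial_ih-\Lambda_i\|\le1/4$. Choose $R>0$ such that, for $|x|,|z|<R$, the equation holds and the argument of $h$ lies in this neighborhood.

We show by induction on $k\ge0$ that the derivatives of $u$ of order $k$ are locally Lipschitz on the ball $B_R$. Let $y$ be such a derivative. It exists weakly and is locally bounded, by continuity if $k=0$ and by the induction hypothesis otherwise. Fix $R_1<R$. For $|\delta|\le(R-R_1)/2$, put $\Delta y(x)=y(x+\delta)-y(x)$. For almost all $(x,z)$ with $|x|+|z|<R_1$, we claim that
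\begin{equation}\label{eq:difference}
\Bigl|\Delta y(x)-\sum_i\Lambda_i\Delta y(x+A_iz)\Bigr|\le\frac14\max_i|\Delta y(x+A_iz)|+C|\delta|.
\end{equation}
Here and below, constants may depend on $k$ and $R_1$, but not on $\delta$. For $k=0$, the claim is the mean value theorem. For $k\ge1$, differentiating the equation in $x$ expresses $y(x)$ as $\sum_i\partial_ih\cdot y(x+A_iz)$ plus a remainder. The coefficients $\partial_ih$ and the remainder are smooth functions of derivatives of $u$ of order less than $k$. They are therefore Lipschitz in $x$, uniformly in the range considered, and \eqref{eq:difference} follows.

Let $\chi$ be a smooth probability density supported in $\{|z|<\eta\}$ with $\|\nabla\chi\|_{L^1}\le C/\eta$. Let $A_i^+$ be a right inverse of $A_i$. For $|x|+\eta\le R_1$, a change of variables gives
\[
\Bigl|\int\chi(z)\Delta y(x+A_iz)\,dz\Bigr|
=\Bigl|\int\bigl(\chi(z-A_i^+\delta)-\chi(z)\bigr)y(x+A_iz)\,dz\Bigr|\le\frac{C|\delta|}{\eta}.
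\]
Let $\omega(t)$ be the essential supremum of $|\Delta y|$ on $B_t$. Averaging \eqref{eq:difference} against $\chi$ yields
\[
\omega(t)\le\frac14\,\omega(t+\eta)+\frac{C|\delta|}{\eta}\qquad\text{for }t+\eta\le R_1 .
\]
Fix $t<R_1$ and iterate with $\eta=2^{-j}(R_1-t)$, $j=1,2,\dots$. Since $\omega(R_1)<\infty$ and $\sum_j4^{-j}2^j<\infty$, we obtain $\omega(t)\le C|\delta|/(R_1-t)$. So $y$ is locally Lipschitz.
\end{proof}

By Lemma~\ref{lem:continuous}, some system of rank $s$ is given by a bundle. Among all such systems, choose $(U,\Omega,E)$ with the largest fiber dimension.

\begin{lemma}\label{lem:smooth}
The bundle $E$ is smooth on some ball in $U$.
\end{lemma}

\begin{proof}
We may assume that the fibers are proper subspaces of $V$. Write $T=T_E$, and call $(x,v)\in U\times\Omega$ \emph{full} if $\dim T(x,v)=s$. The full pairs form an open set on which $T$ is continuous.

\smallskip
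\textbf{Step 1: The lines through a point determine its fiber.}
Apply Lemma~\ref{lem:continuous} to $(U,\Omega,E)$. On $U'$, we have $E\subset\widehat E$ by continuity, and hence $E=\widehat E$ by the choice of $E$. Fix $x\in U'$. For each $\xi\notin E(x)$, there are $\alpha$ and $v\in\Omega$ with $\tau_\alpha(x,v)\wedge\iota_0\xi\ne0$. The pair $(x,v)$ is then full, and $\iota_0\xi\notin T(x,v)$. Since $V$ is finite-dimensional, there are $v_1,\dots,v_k$ such that all $(x,v_j)$ are full and
\begin{equation}\label{eq:intersection}
E(x)=\{\xi\in V\colon\iota_0\xi\in T(x,v_j)\text{ for all }j\in[k]\}.
\end{equation}
The right-hand side always contains $E(x)$, and its dimension is upper semicontinuous as long as the pairs are full. So fullness and \eqref{eq:intersection} hold for all $(x,v_1,\dots,v_k)$ in a nonempty open set $U''\times\Omega_1\times\dots\times\Omega_k$.

\smallskip
\textbf{Step 2: Generically, $s$ points of a line determine $T$.}
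Consider the tuples $(x,v,w_1,\dots,w_s)$ with $(x,v)\in U\times\Omega$ and all $x+w_iv\in U$. Let $\mathcal D$ be the set of those for which
\[
\dim\sum_{i=1}^s\iota_{w_i}E(x+w_iv)=s .
\]
This set is open, and on it the sum equals $T(x,v)$. We claim that $\mathcal D$ is dense.

Suppose that the first $i-1$ summands span at least $i-1$ dimensions. This persists under small perturbations. The restriction of our system to small balls around $x+w_iv$ and $v$ has rank $s$. So there is $(y,v')$ in these balls such that the spaces $\iota_wE(y+wv')$, with $y+wv'$ in the first ball, span $s$ dimensions. The numbers $w$ involved are small, because $v\ne0$. Replace $(x,v)$ by the nearby pair $(y-w_iv',v')$. After shearing, we see that the spaces $\iota_wE(x+wv)$ with $w$ close to $w_i$ span $s\ge i$ dimensions. A small change of $w_i$ now makes the first $i$ summands span at least $i$ dimensions. The claim follows by induction on $i$.

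\smallskip
\textbf{Step 3: A closed system of equations.}
Take $x_0\in U''$, $v_j\in\Omega_j$, and small real numbers $t_{j,0},\dots,t_{j,s}$ for $j\in[k]$. They define a grid
\[
x_a\coloneqq x_0+\sum_{j=1}^kt_{j,a_j}v_j\in U'',\qquad a\in\{0,\dots,s\}^k .
\]
Write $b\sim_ja$ if $b$ differs from $a$ exactly in entry $j$. There are $s$ such indices $b$. For each of them, $x_b=x_a+w_{ab}v_j$ with $w_{ab}=t_{j,b_j}-t_{j,a_j}$. For fixed $a$ and $j$, the map from the parameters of the grid to $(x_a,v_j,(w_{ab})_{b\sim_ja})$ is a submersion. By Step 2, we can fix the parameters so that all these tuples lie in $\mathcal D$ and all $w_{ab}$ are nonzero.

For small $x,z_1,\dots,z_k\in V$, the positive semidefinite operator
\[
B_{aj}\coloneqq\sum_{b\sim_ja}\iota_{w_{ab}}\,\pi(x_b+x+w_{ab}z_j)\,\iota_{w_{ab}}^*
\]
has rank $s$ and range $T(x_a+x,v_j+z_j)$. Let $\Pi_{aj}$ be the orthogonal projection onto its kernel. By \eqref{eq:intersection}, the operator $M_a\coloneqq\sum_j\iota_0^*\Pi_{aj}\iota_0$ has kernel $E(x_a+x)$. In particular, its rank is constant, and $\pi(x_a+x)$ is the projection onto its kernel.

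Near a given symmetric matrix, the spectral projection for the eigenvalues in a small disc around $0$ is a smooth function of the matrix. On nearby symmetric matrices of the same rank, it is the projection onto the kernel. We apply this to each $B_{aj}$ and then to each $M_a$. It follows that
\[
u(x)\coloneqq\bigl(\pi(x_a+x)\bigr)_a
\]
is a fixed smooth function of the values $u(x+w_{ab}z_j)$. The maps $(z_1,\dots,z_k)\mapsto w_{ab}z_j$ are surjective. By Lemma~\ref{lem:bootstrap}, $E$ is smooth near the grid points.
\end{proof}

\subsubsection{Construction of polynomial features}\label{sec:poly}

\begin{lemma}\label{lem:ode}
Let $(U,\Omega,E)$ be a system of rank $s\geq1$ given by a smooth bundle. Then, on some nonempty open subset of $U$, the architecture factors through a polynomial submersion with at most $s$ components and degree less than $s$.
\end{lemma}

\begin{proof}
Every smooth section of $E^\perp$, viewed as a vector field, annihilates each $F\in\F_0$ in the sense of distributions. So does every element of the Lie algebra that these fields generate. On a ball where the values of this Lie algebra have maximal dimension, they form an involutive distribution that contains $E^\perp$. We pass to a Frobenius chart and let $Y=(Y_1,\dots,Y_k)$ be the coordinates transverse to the leaves. Then $Y$ is a smooth submersion, $\nabla Y_i\in E$, and $\F$ factors through $Y$ on the chart. If $k=0$, we are done, so let $k\ge1$.

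For $x$ in the chart and $v\in\Omega$, define
\[
J_j(x,v)\coloneqq\Bigl(\frac{d^l}{dw^l}Y(x+wv)\Big|_{w=0}\Bigr)_{l=0}^j .
\]
For small $w$, the gradient of $Y_i(x+wv)$ with respect to $(x,v)$ lies in the linear space $T_E(x,v)$. So do its derivatives in $w$. Hence every $J_j$ has rank at most $s$.

Pass to an open set on which $J_0,\dots,J_s$ have constant ranks. These $s+1$ ranks are nondecreasing and lie in $[s]$. Thus $J_j$ and $J_{j+1}$ have the same rank for some $j<s$. By the constant rank theorem, there is a smooth map $\Psi$ such that
\begin{equation}\label{eq:ode}
\frac{d^{j+1}}{dw^{j+1}}Y(x+wv)\Big|_{w=0}=\Psi\bigl(J_j(x,v)\bigr)
\end{equation}
on a neighborhood of some $(x_0,v_0)$. Choose $w_0>0$ and a ball $\Omega'$ around $v_0$ such that $(x_0+wv,v)$ lies in this neighborhood for all $0\le w\le w_0$ and $v\in\Omega'$. By \eqref{eq:ode}, all curves $w\mapsto Y(x_0+wv)$ solve the same smooth ordinary differential equation of order $j+1$. Uniqueness implies that $Y(x_0+w_0v)$ is determined by the initial data $J_j(x_0,v)$.

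On the open set $x_0+w_0\Omega'$, the architecture therefore factors through
\[
x\mapsto J_j\bigl(x_0,(x-x_0)/w_0\bigr).
\]
This is a polynomial map of degree at most $j$ and rank at most $s$. Near a point of maximal rank, it factors through at most $s$ of its components, and these can be chosen to form a submersion.
\end{proof}

\subsubsection{Construction of steerable features}\label{sec:steer}

Let $\R[V]$ and $\R(V)$ denote the polynomials and the rational functions on $V$. For algebraically independent polynomials $P=(P_1,\dots,P_r)$, let $L(P)$ be the field of all $a\in\R(V)$ that are algebraic over $\R(P)$. By the Jacobian criterion,
\begin{equation}\label{eq:jacobian}
a\in L(P)\quad\Longleftrightarrow\quad da\wedge dP_1\wedge\dots\wedge dP_r=0 .
\end{equation}
We write rational functions in lowest terms. The \emph{degree} of a rational function is the larger of the degrees of its numerator and denominator. For a field $\R\subset L\subset\R(V)$, let $W_D(L)$ be the real span of the numerators of its nonzero elements of degree at most $D$. This space also contains their denominators, and it is $G$-invariant if $L$ is.

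\begin{lemma}\label{lem:fields}
Let $P$ consist of $r$ algebraically independent polynomials of degree at most $d$. Then:
\begin{enumerate}
\item $\dim W_D(L(P))\le\binom{rd+D}{D}$ for every $D\in\N$;
\item $L(P)$ is generated by elements whose degrees are bounded in terms of $r$ and $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with an observation. Let $Q$ consist of $t$ algebraically independent polynomials. By the Jacobian criterion, they remain independent on some affine subspace $S$ of dimension $t$. The rational functions whose denominators do not vanish identically on $S$ form a localization of $\R[V]$. This ring is integrally closed and contains $\R(Q)$, so it contains $L(Q)$. Hence \emph{restriction to $S$ is a field embedding $L(Q)\to\R(S)$}.

\smallskip
For the first assertion, choose finitely many numerators that span $W=W_D(L(P))$, and a point $x_0$ at which none of them vanishes. The coefficients of $w,\dots,w^d$ in $P(x_0+wv)$ are $rd$ polynomials in $v$. Let $K\subset\R(v)$ be the field of all elements that are algebraic over them. Its transcendence degree is at most $rd$.

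Let $A$ be one of the chosen numerators, with $A/B\in L(P)$ in lowest terms. The function
\begin{equation}\label{eq:line}
w\mapsto\frac{A(x_0+wv)}{B(x_0+wv)}
\end{equation}
belongs to $\R(v)(w)$ and takes a value in $K$ at every real $w\ne0$. The linear equations for rational interpolation of these values have coefficients in $K$. They have a nonzero solution over $\R(v)$, hence also over $K$. So \eqref{eq:line} belongs to $K(w)$.

The substitution $x=x_0+wv$ is an isomorphism $\R[x,w,w^{-1}]\to\R[v,w,w^{-1}]$. A common factor in $\R[v,w]$ of the numerator and denominator in \eqref{eq:line} is therefore a constant times a power of $w$. It is constant, because $A(x_0)\ne0$. By Gauss's lemma, \eqref{eq:line} is in lowest terms over $\R(v)$. Lowest terms are preserved by field extensions, so the normalized numerator $A(x_0+wv)/A(x_0)$ lies in $K[w]$. Setting $w=1$ gives $A(x_0+v)\in K$.

Consequently, a maximal algebraically independent list $Q$ in $W$ has length $t\le rd$. Since $W\subset L(Q)$, the observation embeds $W$ into the polynomials of degree at most $D$ in $t$ variables. This proves the first assertion.

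\smallskip
For the second assertion, apply the observation to $P$. Then $L(P)$ becomes an intermediate field of the finite extension $\R(P)\subset\R(S)$. Choose a primitive element $u$ of this extension that is a linear combination of the coordinates on $S$. The $r+1$ polynomials $P_1,\dots,P_r,u$ in $r$ variables satisfy a nontrivial relation of degree at most $e$ as soon as $\binom{e+r+1}{r+1}>\binom{de+r}{r}$. So $u$ is a root of a nonzero polynomial over $\R[P]$ whose total degree is bounded in terms of $r$ and $d$.

An intermediate field is generated over $\R(P)$ by the coefficients of the minimal polynomial of $u$ over that field. Up to sign, each coefficient $a$ is an elementary symmetric function of some of the roots of the polynomial just found. Form the polynomial whose roots are the corresponding expressions for all subsets of the same size, and clear denominators. For $a\ne0$, this gives an equation
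\[
\sum_{j=0}^{l}B_j(P)\,a^j=0,\qquad B_0B_l\ne0,
\]
in which the $B_j$ have bounded degrees. The equation holds in $L(P)\subset\R(V)$. By the rational root theorem, the numerator of $a$ divides $B_0(P)$ and its denominator divides $B_l(P)$.
\end{proof}

The last lemma removes the information in $P$ that is not shared by all translates of $P$. Each step takes place in a subspace of dimension $r+1$, which keeps the bounds independent of $V$.

\begin{lemma}\label{lem:descent}
Let $\F$ factor on a nonempty open set $U$ through a polynomial submersion $P$ with $r$ components of degree at most $d$. Assume that $G$ is connected or that $\F$ is analytic. Then, on some nonempty open subset of $U$, the architecture factors through finitely many elements of the $G$-invariant field
\[
L_G\coloneqq\bigcap_{g\in G}L(P\circ g),
\]
whose degrees are bounded in terms of $r$ and $d$.
\end{lemma}

\begin{proof}
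Call $(g,y)\in G\times V$ \emph{admissible} if $P\circ g$ is a submersion at $y$ and $\F$ factors through $P\circ g$ near $y$. Since the networks are invariant, this holds whenever $gy\in U$. If $\F$ is analytic, then $dF\wedge dP_1\wedge\dots\wedge dP_r$ vanishes on all of $V$. In that case, $(g,y)$ is admissible whenever $P\circ g$ is a submersion at $y$.

\smallskip
\textbf{Step 1: Removing components.}
We consider factorizations of $\F$, on balls $U'\subset U$, through maps
\[
N=\nu\circ P\circ g_0\colon U'\to\R^k,
\]
where $g_0\in G$ and $\nu$ is an analytic semialgebraic map on a ball in $\R^r$. We begin with $N=P$.

Suppose that there are an admissible $(g,y)$ with $y\in U'$ and an index $i$ such that $dN_i(y)$ is not in the span of the $d(P_j\circ g)(y)$. Choose an affine subspace $S\ni y$ of dimension $r+1$ on which $(P\circ g,N_i)$ is a local diffeomorphism at $y$. For $z$ in a small ball around $P(gy)$, let $\sigma(z)$ be the unique point in a small ball of $S$ around $y$ with
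\[
P(g\sigma(z))=z,\qquad N_i(\sigma(z))=N_i(y).
\]
By admissibility, $F(x)=F(\sigma(P(gx)))$ for all $F\in\F$ and all $x$ in a ball around $y$. So $\F$ factors there through $N\circ\sigma\circ P\circ g$. The $i$-th component of this map is constant. Deleting it gives a factorization of the same form with $k-1$ components. The new map $\nu'$ is $\nu\circ P\circ g_0\circ\sigma$ without its $i$-th component.

In coordinates on $S$, the graph of $\nu'$ is defined by a first-order formula. This formula involves only the graph of $\nu$, the constant $N_i(y)$, two balls, and $2r$ polynomials of degree at most $d$ in $r+1$ variables. We apply the Tarski--Seidenberg theorem \cite{bcr} with all coefficients as free variables. It bounds the number and degrees of the polynomials describing the graph of $\nu'$ in terms of $r$, $d$, and the corresponding data for $\nu$.

The process stops after at most $r$ steps. The final graph thus has complexity bounded in terms of $r$ and $d$. In particular, each $\nu_i$ satisfies an identity $B_i(z,\nu_i(z))=0$ with a nonzero polynomial $B_i$ of bounded degree.

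\smallskip
\textbf{Step 2: Passing to rational functions.}
Let $N$ and $U'$ be the final map and ball. We work in the field of fractions of the analytic functions on $U'$. Consider the monic minimal polynomial of $N_i$ over $\R(V)$. By Gauss's lemma, its primitive multiple divides the nonzero polynomial $B_i(P(g_0x),t)$ in $\R[x,t]$. So its coefficients have bounded degree. Near a point where they are defined and the discriminant is nonzero, they determine $N_i$, by the implicit function theorem. Hence $\F$ factors through all these coefficients on a nonempty open subset of $U'$.

It remains to show that each coefficient $a$ lies in $L_G$. Let $g$ be such that $(g,y)$ is admissible for all $y$ in some nonempty open subset of $U'$. Since the process has stopped, $N_i$ is locally a function of $P\circ g$ there. This function is semialgebraic, so $N_i$ is algebraic over $\R(P\circ g)$. The same then holds for all roots of its minimal polynomial over $\R(V)$. Therefore $a\in L(P\circ g)$.

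If $\F$ is analytic, this applies to every $g\in G$. In general, it applies to all $g$ near the identity. By \eqref{eq:jacobian}, the condition $a\in L(P\circ g)$ is a system of polynomial equations in the matrix entries of $g$. If $G$ is connected, it therefore holds on all of $G$, by the identity theorem.
\end{proof}

\end{document}
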